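# Decentralized network dynamic optimization in polynomial time, up to an asymptotically sharp threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the model of Gan, Kanoria and Zhang, in which the nodes of a graph of degree $d$ repeatedly choose among $q$ actions and collect random node rewards, spatial interactions and temporal interactions. Their guarantee for local algorithms requires spatial interactions of order $1/d^2$ and temporal interactions of order $1/d$. It spends time $e^{\mathrm{poly}(1/\epsilon)}$ per decision to reach an average loss of $\epsilon$.

For every fixed $q$, we allow spatial interactions of order $1/d$ and temporal interactions of order $1$, and we reduce the time to $\mathrm{poly}(1/\epsilon)$. The locality radius remains $O(\log(1/\epsilon))$. In terms of normalized spatial and temporal strengths $\alpha,\beta>0$, our condition is $\sqrt\alpha+\beta<1$. This curve is sharp as the degree grows: if $\sqrt\alpha+\beta>1$ and $d$ is large, no algorithm of bounded radius is near-optimal.

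## 1. Introduction

In pricing, logistics and the management of social networks, the payoff of a decision depends on neighboring decisions and on the decision that preceded it. Future payoffs are uncertain, and the resulting dynamic program has exponentially many states. One would like each node to act on nearby information alone, at little cost in total reward.

Gan, Kanoria and Zhang [8] introduced a benchmark model for this problem. Let $g$ bound the density of differences of node rewards, and let $c_{\rm edge}$ and $c_{\rm time}$ bound the spatial and temporal interactions. Their main theorem states that radius $O(\log(1/\epsilon))$ gives an average loss of at most $\epsilon$ if

$$\rho:=4g(dc_{\rm edge}+2c_{\rm time})\le \frac1{2(d+2)}. \tag{1}$$

Their negative example has $gc_{\rm edge}=\Theta(1/d)$, and they point out the gap between the two scales. Their algorithm also enumerates all decision vectors on a ball, which takes time $e^{\mathrm{poly}(1/\epsilon)}$. This leaves the following question.

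*How strong can the interactions be before decentralization fails, and is efficient decentralized optimization possible up to that point?*

**Contribution.** We determine the threshold, including its constants, in the limit of large degree. Below it, we give a polynomial-time local algorithm for every degree. For a fixed number of actions, the comparison is as follows.

| | Main theorem of [8] | Theorem 3 below |
|---|---|---|
| Permitted $gc_{\rm edge}$ | order $1/d^2$ | order $1/d$ |
| Permitted $gc_{\rm time}$ | order $1/d$ | order $1$ |
| Work per node and period | $e^{\mathrm{poly}(1/\epsilon)}$ | $\mathrm{poly}(1/\epsilon)$ |
| Node rewards | bounded | integrable |

Theorem 4 is the converse. It also shows that a sufficient condition must depend on the number of actions, so (1) needs a correction for large action sets.

The positive result has two ingredients. The first is an exact cavity identity for the dynamic problem. It lets us bound the uncertainty at a node by a sum over its neighbors, where each neighbor contributes only the strength of its own edge. The second is a simulation method for the resulting recursion. Its cost grows by only a constant factor per level of nesting, although every level applies a discontinuous threshold.

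**Related work.** Besides [8], the closest work is the static cavity method of Gamarnik, Goldberg and Weber [7]. Appendix A discusses these papers and credits the techniques we use.

**Notation and terminology.** The graph $G=(V,E)$ is finite, with maximum degree at most $d$, where $d\ge2$. We write $\Gamma(v)$ for the neighbors of $v$ and $B(v,L)$ for the subgraph induced by nodes within distance $L$ of $v$. The spatial-temporal (ST) distance between $(u,s)$ and $(v,t)$ is $\mathrm{dist}(u,v)+|s-t|$. We write $x_+=\max(x,0)$.

## 2. Model

A dynamic decision network consists of $G$, a horizon $\mathcal T$, an action set $\mathcal A$ of size $q\ge2$, an initial vector $x_0\in\mathcal A^V$, and random rewards $\Phi_1,\dots,\Phi_{\mathcal T}$. Each $\Phi_t$ has three parts:

- **Node rewards** $\Phi_t^v:\mathcal A\to\mathbb R$, for $v\in V$.
- **Temporal interactions** $\Phi^v_{t-1,t}:\mathcal A^2\to\mathbb R$, for $v\in V$.
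- **Spatial interactions** $\Phi_t^{u,v}:\mathcal A^2\to\mathbb R$, for $uv\in E$.

We denote the last two parts together by $\Phi_t^{\rm inter}$. In period $t$ the realization $\phi_t$ is observed, and then $x_t\in\mathcal A^V$ is chosen. The reward is $f_t(x_t;x_{t-1},\phi_t)$, where

$$f_t(x;y,\phi_t)=\sum_{v}\phi_t^v(x^v)+\sum_v\phi^v_{t-1,t}(y^v,x^v)+\sum_{uv\in E}\phi_t^{u,v}(x^u,x^v).$$

Rewards in different periods are independent. The value functions are therefore given by $V_{\mathcal T}=0$ and

$$F_t(x;y,\phi_t):=f_t(x;y,\phi_t)+V_t(x),\qquad V_{t-1}(y):=\mathbb E\max_{x\in\mathcal A^V}F_t(x;y,\Phi_t). \tag{2}$$

The best centralized adaptive policy earns $\mathcal R^*=V_0(x_0)$. We write $\mathcal R(\mathrm{Alg})$ for the expected total reward of an algorithm.

## 3. Main Results and Algorithms

**Assumption 1.** *There are constants $g,c_{\rm edge},c_{\rm time}>0$ such that:*

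*(a) $\Phi_1,\dots,\Phi_{\mathcal T}$ are independent and unaffected by decisions, and node rewards are integrable.*

*(b) For all $v$, $t$, $a\ne a'$ and $b_1<b_2$,*
$$\mathbb P\big(\Phi_t^v(a)-\Phi_t^v(a')\in[b_1,b_2)\ \big|\ \Phi_t^{\rm inter},\{\Phi_t^u\}_{u\ne v}\big)\le g(b_2-b_1).$$

*(c) All spatial interaction values lie in $[-c_{\rm edge},c_{\rm edge}]$, and all temporal interaction values lie in $[-c_{\rm time},c_{\rm time}]$.*

These are the hypotheses used in [8], without (1) and without a bound on node rewards. Rewards within a period may be dependent. Define

$$\kappa=\lfloor q^2/4\rfloor,\qquad \alpha=4\kappa g\,d\,c_{\rm edge},\qquad \beta=4\kappa g\,c_{\rm time},\qquad D=2dc_{\rm edge}+4c_{\rm time}.$$

### 3.1. Main theorem

**Definition 1.** *An algorithm is $L$-local if it computes $x_t^v$ from the restrictions to $B(v,L)$ of $x_{t-1}$, of $\phi_t$, and of independent simulated copies of $\Phi_{t+1},\dots,\Phi_{\min(t+L,\mathcal T)}$. It may use random numbers and know $G,v,t,\mathcal T$ and the model constants. It has no other access to the reward distributions.*

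As in the algorithm of [8], many copies may be drawn. We charge unit cost for an arithmetic operation, a uniform random number, or one simulated reward value.

**Definition 2.** *An algorithm is an $\epsilon$-approximation if $\mathcal R^*-\mathcal R(\mathrm{Alg})\le\epsilon|V|\mathcal T$.*

**Theorem 3.** *Suppose that Assumption 1 holds and*
$$\sqrt\alpha+\beta<1. \tag{3}$$
*Then $\lambda:=\frac14(\sqrt\alpha+\sqrt{\alpha+4\beta})^2<1$. Given $0<\epsilon\le D$, put $\delta=\epsilon/(4D)$, and let $L=O(\log(1/\delta))$ be the least positive integer with*
$$\binom q2(L+1)\lambda^L\le\delta.$$
*Algorithm 1 is an $L$-local $\epsilon$-approximation. On every run it uses $O(|V|\mathcal T\delta^{-p})$ operations, where*
$$p=O\Big(1+\frac{\log(dq)}{\log(1/\lambda)}\Big).$$
*The constant in the bound on $p$ is absolute. The other implied constants depend only on $d,q,\lambda$.*

**Theorem 4.** *Fix $d\ge3$, $q\ge2$ and $g,c_{\rm edge},c_{\rm time}>0$. Let $\eta_d=1-2\sqrt{d-1}/d$, and suppose that*
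$$\sqrt{\eta_d\alpha}+\beta>1. \tag{4}$$
*There are $\epsilon_0>0$, $\mathcal T_0$ and $C_{\rm node}$ with the following property. For all $\mathcal T\ge\mathcal T_0$ and all $L$, every $L$-local algorithm fails to be an $\epsilon_0$-approximation on some network of horizon $\mathcal T$ that satisfies Assumption 1 and has node rewards bounded by $C_{\rm node}$.*

*If $\eta_d\alpha>1$, the conclusion also holds for $\mathcal T=1$, even if the algorithm knows the entire reward distribution.*

Since $\eta_d\to1$, condition (3) is asymptotically sharp for every $q$. The temporal threshold is exact at every degree $d\ge3$. If $\beta<1$, then (3) holds for small $\alpha$, while if $\beta\ge1$, then (4) holds for every $\alpha>0$.

**Comparison with (1).** We have $\alpha+2\beta=\kappa\rho$, and $\alpha+2\beta\le1$ implies (3). Thus (1) implies (3) whenever $\kappa\le2(d+2)$, which includes all $q\le5$.

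Some restriction on $q$ is unavoidable. Take $d=10$, $q=20$, $\alpha=3$ and $\beta=1/2$. Then $\rho=1/25$ satisfies (1), but $\eta_d\alpha=1.2$. By Theorem 4, the main theorem of [8] cannot hold for all action sets as stated. Its proof applies the density bound to a pair of actions that itself depends on the rewards. This issue does not arise with two actions.

As an illustration, the experiments in [8] use $q=2$, $d=3$, $g=1/2$ and an agreement bonus $c\in\{0.1,\dots,0.5\}$. After centering the interactions, $\alpha=3c$ and $\beta=c$. Condition (1) requires $c\le0.02$, whereas (3) permits $c<(5-\sqrt{21})/2\approx0.209$.

### 3.2. Local Algorithm

The algorithm eliminates actions that cannot be optimal. We first describe the elimination rule with exact expectations.

Identify actions with the vertices of the probability simplex $\Delta$ on $\mathcal A$. Extend node rewards linearly and interactions bilinearly to $\Delta$. Formula (2) then defines $V_{t-1}(y)$ for all $y\in\Delta^V$, with the maximum still taken over pure actions.

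**Queries.** Fix the current period $t$ and the previous decision vector $y$. A *pinning* is a partial map $\pi:V\to\Delta$. A *query* is a tuple

$$z=\big(u,\tau,(\pi_s,\phi_s)_{s=t}^{\tau}\big),\qquad u\in V,\quad t-1\le\tau\le\mathcal T.$$

We call $(\pi_s,\phi_s)$ its layer $s$. Starting from $x_{t-1}=y$, let $x_s$ maximize $F_s(\cdot\,;x_{s-1},\phi_s)$ over vectors that agree with $\pi_s$ and are pure at unpinned nodes. Break ties lexicographically. The *answer* to the query is $X(z)=x^u_\tau$. Since $F_s$ uses the original value function, earlier decisions do not anticipate later pins.

A query is *closed* if $\tau=t-1$ or $u$ is pinned in layer $\tau$. Its answer can then be read off directly. All other queries are *open*. The optimal action at $v$ is the answer to the root query $z_0=(v,t,(\emptyset,\phi_t))$.

**Children.** Given an open query $z$ and actions $a\ne a'$, draw $\theta$ uniformly from $[0,1]$ and put $p_\theta=\theta a+(1-\theta)a'$. We define children $z_j$, each with an interaction $\psi_j$.

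- *Past child.* The query $z_-$ asks for $(u,\tau-1)$ and deletes layer $\tau$. Put $\psi_-(a,b)=\phi^u_{\tau-1,\tau}(b,a)$.
- *Spatial children.* For $w\in\Gamma(u)$, the query $z_w$ asks for $(w,\tau)$ and adds the pin $u\mapsto p_\theta$ to layer $\tau$. Put $\psi_w(a,b)=\phi_\tau^{u,w}(a,b)$.
- *Future child,* present only if $\tau<\mathcal T$. The query $z_+$ asks for $(u,\tau+1)$, adds the same pin to layer $\tau$, and appends an unpinned layer with a fresh copy $\widetilde\Phi_{\tau+1}$. Put $\psi_+(a,b)=\widetilde\Phi^u_{\tau,\tau+1}(a,b)$.

Write $\psi_j^{aa'}(b)=\psi_j(a,b)-\psi_j(a',b)$ and $h^{aa'}(z)=\phi_\tau^u(a)-\phi_\tau^u(a')$.

**Surviving actions.** For closed $z$, let $S_k(z)=\{X(z)\}$ for all $k$. For open $z$, let $S_0(z)=\mathcal A$ and, for $k\ge1$,

$$m_k^{aa'}(z)=\mathbb E\Big[\sum_j\min_{b\in S_{k-1}(z_j)}\psi_j^{aa'}(b)\Big], \tag{5}$$

$$S_k(z)=\{a'\in\mathcal A:\ h^{aa'}(z)+m_k^{aa'}(z)\le0\ \text{ for all }a\ne a'\}. \tag{6}$$

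The expectation is over $\theta$ and the fresh layer. Lemma 6 shows that these sets contain the answer, so they are nonempty.

The function Eval below estimates $S_k(z)$. It also returns a weight $W$, which controls both its error probability and its cost. All calls use fresh randomness. Set

$$J=4q^2(d+2),\qquad A=2000J^3.$$

> **Algorithm 1: decision of node $v$ in period $t$.**
>
> 1. Set $y=\mathrm{Alg}_{t-1}$ and $n=\lceil\log_2(2q^2A^L/\delta)\rceil$. Call $\mathrm{Eval}(L,z_0,n)$.
> 2. If the returned set is $\{a\}$ and $\phi_t^v(a)\ge\max_b\phi_t^v(b)-D$, play $a$. Otherwise play a maximizer of $\phi_t^v$.
>
> **Function $\mathrm{Eval}(k,z,n)$.**
>
> 1. If $k=0$ or $z$ is closed, return $S_k(z)$ and $W=2^{-n}$.
> 2. For each ordered pair $a\ne a'$, run a test with stages $i=0,\dots,n-1$. In stage $i$, make $2(n-i)$ calls to $\mathrm{Interval}(k,z,a,a',i)$.
>    - If all the intervals lie in $(-h^{aa'}(z),\infty)$, eliminate $a'$ and end this test.
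>    - If all the intervals lie in $(-\infty,-h^{aa'}(z)]$, end this test.
> 3. Let $I^{aa'}$ be the stage at which one of these cases occurred, or $n$ if neither ever occurred.
> 4. Return the set of remaining actions (or $\mathcal A$ if none remain) and $W=\max_{a\ne a'}4^{I^{aa'}-n}$.
>
> **Function $\mathrm{Interval}(k,z,a,a',i)$.**
>
> 1. A *trial at level $l$* draws the children of $z$ for $(a,a')$. For each child it calls $\mathrm{Eval}(k-1,z_j,l)$ and, if $l\ge1$, also $\mathrm{Eval}(k-1,z_j,l-1)$. Let $Y_l$ and $Y_{l-1}$ be the sums inside (5) formed from the respective returned sets, with $Y_{-1}=0$. The trial has value $Y_l-Y_{l-1}$. Its weight $U$ is the largest weight returned by its calls.
> 2. For each $l=0,\dots,i$, run independent trials until their total weight reaches $4\cdot64^{i-l}$. Let $N_l$ be the number of trials.
> 3. Let $\widehat m$ be the sum over $l$ of the average trial value at level $l$. Return $[\widehat m-R,\widehat m+R]$, where $R=200JD\sum_{l=0}^i16^{i-l}/N_l$.

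## 4. Concluding Remarks

For large degree, the curve $\sqrt\alpha+\beta=1$ separates two regimes. Below it, logarithmic radius and polynomial work give near-optimal decisions. Above it, no bounded radius suffices, whatever the computational budget.

At a fixed degree and $\beta<1$, the two bounds on $\alpha$ differ by the factor $\eta_d$, and we do not determine the exact threshold. We also have not optimized the running time. Its exponent and constants are large, and we make no claim about practical performance.

## Appendix A. Related Literature

**Correlation decay for decentralized algorithms.** Building on recursions such as Weitz's [19], Gamarnik, Goldberg and Weber [7] compute static value differences from modified networks with one node removed. Their condition for uniform rewards is quadratic in the degree. We take the cavity viewpoint from them. In place of their sum over successively modified edges, we use a continuous interpolation and the envelope argument [16]. This remains valid when decisions adapt to information arriving over time.

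The set $S_1$ is a version of Goldstein's elimination rule [11], and bounds are propagated along computation trees in [17]. For random field Ising models, [4, 13] obtain decay through percolation of the sites whose fields do not dominate their interactions. Our argument does not require such sites to be rare.

The converse uses the hidden signs of the Mattis model [15] and the $2\sqrt{d-1}/d$ correlation bound for local algorithms [1]. We prove the form of that bound that we need.

**Dynamic optimization in networks.** The model, and the division of the error into locality and sampling losses, come from [8]. Related guarantees are known for convex online problems [14] and for networked reinforcement learning under different structural assumptions [20].

**Nested simulation.** We combine multilevel Monte Carlo [9] with adaptive sampling near a threshold [3]. This combination is due to Giles and Haji-Ali [10]; see also [12]. Stopping when a sum reaches a target is as in [5]. The methods of [2, 18] treat repeated nesting with Lipschitz or smoother functions. We need a logarithmic number of nested discontinuous functions, and the returned weights are what allow this.

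## Appendix B. Proof Outline of Theorem 3

Proposition 5 shows that the exact recursion usually isolates the optimal action. Proposition 8 shows that Eval usually reproduces the exact recursion. Appendices E and F convert these statements into the reward and running time guarantees.

Throughout Appendices B–D, $t$ and $y$ are fixed. A *random query* $Z$ has deterministic node, time and pinnings, and its layers contain the random rewards $\Phi_t,\dots,\Phi_\tau$. For each fixed $\theta$, the children of a random query are again random queries. Here Assumption 1(a) lets us take $\Phi_{\tau+1}$ as the fresh layer.

Both parts of the proof use the following observation.

**Observation.** *For an open query at $(u,\tau)$, neither $m_k^{aa'}(z)$ nor $\mathrm{Interval}(k,z,a,a',i)$ depends on $\phi^u_\tau$.*

Indeed, node rewards are read only through the quantities $h^{aa'}$ of open queries. Every child of $z$ either deletes layer $\tau$ or pins $u$ in it. A pin is never removed from a retained layer, and a deleted layer can be replaced only by a fresh copy.

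Let $\mathcal F$ be generated by the simulation randomness and by all rewards in an open random query $Z$ except $\Phi^u_\tau$. By Assumption 1(a) and (b), every $\mathcal F$-measurable closed interval $K$ satisfies

$$\mathbb P(h^{aa'}(Z)\in K\mid\mathcal F)\le g|K|. \tag{7}$$

By the Observation, this applies to intervals built from the $m_k^{aa'}(Z)$ and from outputs of Interval.

### B.1. Bounding the Locality Loss

**Proposition 5.** *For every random query $Z$ and every $k\ge0$,*
$$\mathbb P\big(S_k(Z)\ne\{X(Z)\}\big)\le\binom q2(k+1)\lambda^k.$$

The proof rests on two lemmas. For an open query $z$ and $\nu\in\Delta$, let $Q(\nu)$ be the optimal value of the problem in layer $\tau$ with the additional pin $u\mapsto\nu$.

**Lemma 6.** *For every open query $z$ and all $a\ne a'$,*
$$Q(a)-Q(a')=h^{aa'}(z)+\mathbb E\sum_j\psi_j^{aa'}(X(z_j)). \tag{8}$$
*Moreover, $X(z)\in S_k(z)$ for every query $z$ and every $k$.*

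For unordered pairs $P=\{a,a'\}$ and $P'=\{b,b'\}$ of distinct actions, define

$$M_j(P,P')=|\psi_j(a,b)-\psi_j(a',b)-\psi_j(a,b')+\psi_j(a',b')|.$$

Let $\mathcal I_\tau=\sigma(\Phi_t^{\rm inter},\dots,\Phi_\tau^{\rm inter})$.

**Lemma 7.** *Let $Z$ be an open random query at $(u,\tau)$, with children $Z_j$ for the pair $P$. For $k\ge1$,*
$$\mathbb P(P\subseteq S_k(Z)\mid\mathcal I_\tau)\le g\sum_j\sum_{P'}\mathbb E\big[M_j(P,P')\mathbf 1\{P'\subseteq S_{k-1}(Z_j)\}\mid\mathcal I_\tau\big]. \tag{9}$$
*Also, for every $P'$ and $w\in\Gamma(u)$,*
$$g\sum_PM_w(P,P')\le\alpha/d,\qquad g\sum_PM_\pm(P,P')\le\beta. \tag{10}$$

Thus spatial steps have total weight at most $\alpha$, and each temporal direction has weight at most $\beta$. A forward step cannot be followed immediately by a contributing backward step, because that step meets a pin. This restriction produces the curve (3).

## Appendix C. Proof details in Appendix B

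### C.1. Proof of Lemma 6

Adding a pin to layer $\tau$ does not change $x_{\tau-1}$. Let $\xi$ be a feasible choice of the coordinates of $x_\tau$ other than $u$. Let $\zeta$ be a measurable rule that chooses a vector in $\mathcal A^V$ after seeing $\widetilde\Phi_{\tau+1}$. Define

$$\ell_{\xi,\zeta}(\theta)=f_\tau\big((p_\theta,\xi);x_{\tau-1},\phi_\tau\big)+\mathbb E\,F_{\tau+1}\big(\zeta;(p_\theta,\xi),\widetilde\Phi_{\tau+1}\big).$$

If $\tau=\mathcal T$, omit all terms involving $\zeta$. The function $\ell_{\xi,\zeta}$ is affine, with slope

$$h^{aa'}(z)+\psi_-^{aa'}(x^u_{\tau-1})+\sum_{w\in\Gamma(u)}\psi_w^{aa'}(\xi^w)+\mathbb E\,\psi_+^{aa'}(\zeta^u).$$

By (2), $Q(p_\theta)=\max_{\xi,\zeta}\ell_{\xi,\zeta}(\theta)$. The slopes are bounded, so this maximum is convex and Lipschitz in $\theta$. At each interior point of differentiability, its derivative equals the slope of any maximizing affine function.

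The decisions that define the children at $\theta$ form a maximizer, with $\xi^w=X(z_w)$ and $\zeta^u=X(z_+)$. Also $x^u_{\tau-1}=X(z_-)$. Integrating the derivative over $[0,1]$ proves (8).

We prove the second claim by induction on $k$. It is immediate for $k=0$ and for closed queries. Otherwise, the induction hypothesis and (8) give

$$h^{aa'}(z)+m_k^{aa'}(z)\le Q(a)-Q(a').$$

The action $a'=X(z)$ maximizes $Q$ over $\mathcal A$. For this action the right side is nonpositive for every $a$, so $X(z)\in S_k(z)$. ∎

### C.2. Proof of Lemma 7

If both $a$ and $a'$ survive in (6), then

$$h^{aa'}(Z)\in[m_k^{a'a}(Z),\,-m_k^{aa'}(Z)].$$

The children for $(a,a')$ and for $(a',a)$ have the same law, by the substitution $\theta\mapsto1-\theta$. The length of this interval is therefore

$$\mathbb E\Big[\sum_j\Big(\max_{b\in S_{k-1}(Z_j)}\psi_j^{aa'}(b)-\min_{b\in S_{k-1}(Z_j)}\psi_j^{aa'}(b)\Big)\ \Big|\ Z\Big].$$

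The $j$th summand is at most $\sum_{P'\subseteq S_{k-1}(Z_j)}M_j(P,P')$. Applying (7) and then conditioning on $\mathcal I_\tau$ proves (9).

For (10), fix $P'=\{b,b'\}$, and let $c_j$ be the bound on $|\psi_j|$. The $q$ numbers $\psi_j(a,b)-\psi_j(a,b')$, for $a\in\mathcal A$, lie in $[-2c_j,2c_j]$. If $N(x)$ of them exceed $x$, then

$$\sum_PM_j(P,P')=\int_{-2c_j}^{2c_j}N(x)(q-N(x))\,dx\le4\kappa c_j.$$

Multiplying by $g$ gives (10). ∎

### C.3. Proof of Proposition 5

The pins in the children in (9) depend on $P$. To sum over $P$, we first construct upper bounds that do not depend on the pins.

Define nonnegative $\mathcal I_\tau$-measurable variables $\mu^0_{k,P}(u,\tau)$ and $\mu^1_{k,P}(u,\tau)$ as follows. They are zero at $\tau=t-1$. For $\tau\ge t$ they equal $1$ when $k=0$, and for $k\ge1$,

$$\mu^1_{k,P}(u,\tau)=g\sum_{P'}\Big(\sum_{w\in\Gamma(u)}M_w(P,P')\,\mu^0_{k-1,P'}(w,\tau)+\mathbb E\big[M_+(P,P')\,\mu^1_{k-1,P'}(u,\tau+1)\mid\mathcal I_\tau\big]\Big),$$

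$$\mu^0_{k,P}(u,\tau)=\mu^1_{k,P}(u,\tau)+g\sum_{P'}M_-(P,P')\,\mu^0_{k-1,P'}(u,\tau-1).$$

The future term is omitted when $\tau=\mathcal T$.

We claim that every random query $Z$ at $(u,\tau)$ satisfies

$$\mathbb P(P\subseteq S_k(Z)\mid\mathcal I_\tau)\le\mu^0_{k,P}(u,\tau),$$

and that $\mu^1$ may replace $\mu^0$ if $u$ is pinned in layer $\tau-1$. This is clear for closed queries and for $k=0$. Otherwise, use (9), apply the induction hypothesis for each fixed $\theta$, and integrate over $\theta$. The three kinds of children are handled as follows.

- For a spatial child, $M_w$ is $\mathcal I_\tau$-measurable, and the bound $\mu^0$ applies.
- For the future child, first condition on $\mathcal I_{\tau+1}$. The bound $\mu^1$ applies because $u$ is pinned in layer $\tau$.
- For the past child, $M_-$ is $\mathcal I_\tau$-measurable. By independence across periods, conditioning this child on $\mathcal I_\tau$ is the same as conditioning it on $\mathcal I_{\tau-1}$, so $\mu^0$ applies. If $u$ is pinned in layer $\tau-1$, this child is closed and contributes zero.

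This proves the claim.

Now sum the defining equations over $P$ and use (10). By induction, $\sum_P\mu^i_{k,P}(u,\tau)\le\binom q2e_k^i$ almost surely for $i=0,1$, where

$$\begin{pmatrix}e_k^0\\ e_k^1\end{pmatrix}=\begin{pmatrix}\alpha+\beta&\beta\\ \alpha&\beta\end{pmatrix}^k\begin{pmatrix}1\\1\end{pmatrix}.$$

The matrix has trace $\alpha+2\beta$ and determinant $\beta^2$. Its eigenvalues are $\lambda$ and $\lambda'=\beta^2/\lambda\le\lambda$. Since $e_0^0=1$ and $e_1^0=\lambda+\lambda'$,

$$e_k^0=\sum_{i=0}^k\lambda^i(\lambda')^{k-i}\le(k+1)\lambda^k.$$

By Lemma 6, $S_k(Z)\ne\{X(Z)\}$ only if $S_k(Z)$ contains a pair. A union bound over pairs proves the proposition.

Finally, $\sqrt\lambda$ is the positive root of $x^2=\sqrt\alpha\,x+\beta$. Hence $\lambda<1$ exactly when (3) holds. ∎

## Appendix D. Proof details for sample approximation

### D.1. Bounding the Sampling Loss

The *cost* of a procedure is the total number of calls to Eval that it generates, including itself if it is such a call.

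**Proposition 8.** *Assume (3). The output $(\widehat S,W)$ of $\mathrm{Eval}(k,z,n)$ has $4^{-n}\le W\le1$ and satisfies the following.*

*(a) For every fixed query $z$, $\mathbb P(\widehat S\ne S_k(z))\le2q^2\,\mathbb EW$.*

*(b) On every run, the cost is at most $A^k128^nW$.*

*(c) If the input is a random query, then $\mathbb EW\le A^k2^{-n}$.*

The range of $W$ follows from its definition. Statements (a)–(c) are immediate if $k=0$ or the query is closed. We prove the remaining cases by induction on $k$.

Rescale the rewards so that $2D=1$, which does not change the sets or weights returned. Every sum $Y_l$ then lies in $[-\frac12,\frac12]$. Also $g=(\alpha+2\beta)/\kappa\le\lambda+\lambda'<2$.

**Lemma 9.** *Suppose Proposition 8 holds at depth $k-1$. Let $z$ be open and put $m=m_k^{aa'}(z)$. Then $\mathrm{Interval}(k,z,a,a',i)$ satisfies the following.*

*(a) For every fixed $z$, its interval contains $m$ with probability at least $1/2$.*

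*(b) On every run, its cost is at most $10JA^{k-1}128^i$.*

*(c) If the input is a random query, then $\mathbb E[|\widehat m-m|+R]\le204J^2A^{k-1}2^{-i}$.*

**Proof.** Fix $z$, and let $\bar U_l$ be the expected weight of a trial at level $l$. A trial makes at most $2(d+2)$ direct calls. By Proposition 8(a), the probability that any of them returns a wrong set is at most $J\bar U_l$. For $l\ge1$, the trial has value zero if all its sets are correct. For $l=0$, its weight is $1$. Hence

$$\mathbb E(Y_l-Y_{l-1})^2\le J\bar U_l,\qquad |\mathbb EY_i-m|\le J\bar U_i.$$

Weights at level $l$ lie in $[4^{-l},1]$. Thus $N_l$ is a bounded stopping time, and the total weight at stopping is at most $5\cdot64^{i-l}$. Let $\Sigma_l$ be the sum of the $N_l$ trial values, each centered by the mean of one trial. Wald's two identities give

$$\bar U_l\,\mathbb EN_l\le5\cdot64^{i-l},\qquad \mathbb E\Sigma_l^2\le5J\,64^{i-l}. \tag{11}$$

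The means of the trial values telescope to $\mathbb EY_i$, so

$$|\widehat m-m|\le J\bar U_i+\sum_{l=0}^i\frac{|\Sigma_l|}{N_l},\qquad R=100J\sum_{l=0}^i\frac{16^{i-l}}{N_l}. \tag{12}$$

*Part (a).* By (12), the interval contains $m$ if $\bar U_iN_i\le50$ and $|\Sigma_l|\le50J\,16^{i-l}$ for every $l$. By (11) and Markov's inequality, these conditions fail with probability at most

$$\frac1{10}+\frac1{500J}\sum_{r\ge0}4^{-r}<\frac12.$$

*Part (b).* By Proposition 8(b), a trial at level $l$ with weight $U$ costs at most $JA^{k-1}128^lU$. The total cost is therefore at most

$$5JA^{k-1}\sum_{l=0}^i128^l64^{i-l}\le10JA^{k-1}128^i.$$

*Part (c).* We first bound the second moment of $1/N_l$. Put $M=4\cdot64^{i-l}$ and let $x\ge e$. The event $N_l\le M/(x\bar U_l)$ requires the sum $B$ of the first $\lfloor M/(x\bar U_l)\rfloor$ weights to reach $M$. These weights are independent and lie in $[0,1]$, and $\mathbb EB\le M/x$. Consequently

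$$\mathbb P(B\ge M)\le x^{-M}\mathbb Ex^B\le x^{-M}e^{(x-1)\mathbb EB}\le(e/x)^M\le(e/x)^4.$$

Integrating this tail gives $\mathbb E[(M/(\bar U_lN_l))^2]\le2e^2<16$. Therefore

$$(\mathbb EN_l^{-2})^{1/2}\le64^{-(i-l)}\bar U_l.$$

Apply Cauchy–Schwarz in (12), using (11) and $\sqrt{5J}\le J$. For fixed $z$ this yields

$$\mathbb E[|\widehat m-m|+R]\le102J\sum_{l=0}^i4^{-(i-l)}\bar U_l.$$

Now let the input be a random query. Given $\theta$, its children are random queries, so Proposition 8(c) gives

$$\mathbb E\bar U_l\le2(d+2)A^{k-1}2^{-(l-1)}\le JA^{k-1}2^{-l}.$$

Summing the geometric series proves (c). ∎

**Proof of Proposition 8.** Fix an ordered pair $(a,a')$, and abbreviate $I=I^{aa'}$, $h=h^{aa'}(z)$ and $m=m_k^{aa'}(z)$. Call its test *correct* if it eliminates $a'$ exactly when $h+m>0$. If all tests are correct, then $\widehat S=S_k(z)$.

*Part (a).* If the test ends incorrectly at a stage $i<n$, then all $2(n-i)$ intervals of that stage miss $m$. Given that the stage is reached, this has probability at most $4^{i-n}$ by Lemma 9(a). Counting the event $I=n$ as an error too, the error probability is at most

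$$\sum_{i=0}^n4^{i-n}\,\mathbb P(I\ge i)\le\tfrac43\,\mathbb E4^{I-n}\le\tfrac43\,\mathbb EW.$$

A union bound over fewer than $q^2$ tests proves (a).

*Part (b).* Every executed stage $i$ has $4^{i-n}\le W$, and hence $128^i\le32^{-(n-i)}128^nW$. By Lemma 9(b), the cost is at most

$$1+10q^2JA^{k-1}128^nW\sum_{r\ge1}2r\,32^{-r}\le1+q^2JA^{k-1}128^nW.$$

Since $128^nW\ge1$ and $A\ge1+q^2J$, this proves (b).

*Part (c).* For the analysis, generate the intervals of all stages, whether or not they are reached. If $I>i$, then

$$|h+m|\le\max(|\widehat m-m|+R),$$

where the maximum is over the intervals of stage $i$. Otherwise all of them would lie strictly on the same side of $-h$, and the test would have ended.

By the Observation, neither $m$ nor this maximum depends on $\Phi^u_\tau$. Bound the maximum by the sum, and use (7), Lemma 9(c) and $g<2$. We obtain

$$\mathbb P(I>i)\le2g\cdot2(n-i)\cdot204J^2A^{k-1}2^{-i}\le1632(n-i)J^2A^{k-1}2^{-i}.$$

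Since $\sum_{r\ge1}r2^{-r}=2$, it follows that

$$\mathbb E4^{I-n}\le4^{-n}+\sum_{i<n}4^{i+1-n}\,\mathbb P(I>i)\le14000J^2A^{k-1}2^{-n}.$$

Summing over the tests and using $q^2\le J/8$ gives $\mathbb EW\le A^k2^{-n}$. ∎

## Appendix E. Bounding the total loss

Let $\widehat x_t$ be the decision vector of Algorithm 1. Let $x_t^\circ$ be the lexicographically first maximizer of $F_t(\cdot\,;\widehat x_{t-1},\Phi_t)$. Since $\widehat x_{t-1}$ is independent of $\Phi_t$, equation (2) telescopes to

$$\mathcal R^*-\mathcal R(\mathrm{Alg})=\sum_{t=1}^{\mathcal T}\mathbb E\big[F_t(x_t^\circ;\widehat x_{t-1},\Phi_t)-F_t(\widehat x_t;\widehat x_{t-1},\Phi_t)\big]. \tag{13}$$

Changing one coordinate of $x$ changes $F_t(x;y,\phi_t)-\sum_v\phi_t^v(x^v)$ by at most $D$. Indeed, the spatial terms change by at most $2dc_{\rm edge}$, while the temporal term and $V_t$ each change by at most $2c_{\rm time}$. Optimality of $x_t^\circ$ therefore implies

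$$\phi_t^v(x_t^{\circ v})\ge\max_b\phi_t^v(b)-D.$$

In particular, Algorithm 1 plays $x_t^{\circ v}$ whenever Eval returns $\{x_t^{\circ v}\}$.

Condition on $\widehat x_{t-1}=y$. The root is then a random query with answer $x_t^{\circ v}$. Propositions 5 and 8 give

$$\mathbb P(\widehat x_t^v\ne x_t^{\circ v})\le\binom q2(L+1)\lambda^L+2q^2A^L2^{-n}\le2\delta.$$

The action played always has node reward within $D$ of the maximum. Each disagreeing coordinate thus costs at most $D$ in node reward and at most $D$ in the other terms of $F_t$. By (13),

$$\mathcal R^*-\mathcal R(\mathrm{Alg})\le2D\cdot2\delta\,|V|\mathcal T=\epsilon|V|\mathcal T.$$

## Appendix F. Computation Efficiency

A call $\mathrm{Eval}(k,\cdot,\cdot)$ generated from the root concerns a site within ST distance $L-k$ of $(v,t)$. Only calls with $k\ge1$ read rewards, and they read only the node reward and the interactions incident to their site. Closed queries read a pin or a coordinate of $y$ in $B(v,L)$. All layers can therefore be restricted to $B(v,L)$, and only periods $t+1,\dots,t+L$ are simulated. Hence the algorithm is $L$-local.

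By Proposition 8(b) and the choice of $n$, one decision generates at most

$$A^L128^n\le A^{8L}(4q^2/\delta)^7$$

calls to Eval. Each trial makes at least one call, and each call to Interval runs at least one trial. The remaining work, including drawing and copying the restricted layers, is thus $O(Lq^2d^{L+2})$ per call.

Finally,

$$L\le\frac{2\log(1/\delta)}{\log(1/\lambda)}+O_{q,\lambda}(1),\qquad \log A=O(\log(dq)).$$

These bounds give the stated exponent $p$ and complete the proof of Theorem 3. ∎

## Appendix G. Stronger interactions rule out local algorithms

We prove Theorem 4. Rescale the rewards so that $4\kappa g=1$. Then $c_{\rm edge}=\alpha/d$ and $c_{\rm time}=\beta$. Condition (4) says that $\eta_d\alpha>(1-\beta)_+^2$. We can therefore choose $H>1$, and then $M>0$, such that

$$\gamma:=\frac{\eta_d\alpha}2-\frac{(H-\beta)_+^2}{2H}>0,\qquad \frac1{4\kappa H}+\frac1M=g.$$

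**Construction.** Finite $d$-regular graphs of arbitrarily large girth exist [6]. Take one with girth greater than $2L\mathcal T+1$, so that every ball of radius $L\mathcal T$ is a tree. Fix any $x_0$.

Let $\chi:\mathcal A\to\{\pm1\}$ be positive on exactly $\lceil q/2\rceil$ actions. There are then $\kappa$ pairs of actions with opposite signs. For $\sigma\in\{\pm1\}^V$, define the rewards as follows.

- *Node rewards.* Independently for each $(v,t)$, select one of the $\kappa$ pairs uniformly, and draw $\omega_t^v$ uniformly from $[-H,H]$. Each selected action $a$ has reward $\chi(a)\omega_t^v$. The other actions have independent uniform rewards on $[-H-M,-H]$.
- *Temporal interactions.* Put $\Phi^v_{t-1,t}(a,b)=\beta\chi(a)\chi(b)$ for $t\ge2$, and zero for $t=1$.
- *Spatial interactions.* Put $\Phi_t^{u,v}(a,b)=(\alpha/d)\,\sigma_u\sigma_v\chi(a)\chi(b)$.

A fixed pair of actions is selected with probability at most $1/\kappa$, and in that case its reward difference has density at most $1/(4H)$. Otherwise, one of its two rewards is an independent uniform variable on an interval of length $M$. The overall density is at most $1/(4\kappa H)+1/M=g$. Thus Assumption 1 holds for every $\sigma$, and node rewards are bounded by $H+M$.

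**Proof of Theorem 4.** A centralized policy can always play the selected action of sign $\sigma_v$ at node $v$. Its expected node rewards are zero and all its interactions are maximal. Hence

$$\mathcal R^*/|V|\ge\mathcal T\alpha/2+(\mathcal T-1)\beta. \tag{14}$$

Now fix an $L$-local algorithm. Every action satisfies $\Phi_t^v(a)\le\chi(a)\omega_t^v$. For $t\ge2$, the node and temporal rewards at $(v,t)$ therefore have total expectation at most

$$\mathbb E|\omega_t^v+\beta\chi(x_{t-1}^v)|=\beta+\frac{(H-\beta)_+^2}{2H}. \tag{15}$$

Here we used that $\omega_t^v$ is symmetric and independent of $x^v_{t-1}$. For $t=1$ the corresponding bound is $H/2$.

To bound the spatial rewards, draw $\sigma$ uniformly. Condition on all real and simulated node rewards and on the algorithm's random numbers, which can be generated in advance independently of $\sigma$. By induction on $t$, the decision $x_t^v$ is a function of the products $\sigma_u\sigma_w$ over edges in $B(v,Lt)$.

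Fix $t$ and put $\varphi_v(\sigma)=\sigma_v\chi(x_t^v)$. This function takes values $\pm1$, is odd under $\sigma\mapsto-\sigma$, and depends only on the signs in $B(v,L\mathcal T)$. Its Fourier coefficient

$$\widehat\varphi_v(\Lambda)=\mathbb E_\sigma\Big[\varphi_v(\sigma)\prod_{w\in\Lambda}\sigma_w\Big]$$

therefore vanishes unless $\Lambda$ is a nonempty subset of that ball. So, for a fixed nonempty $\Lambda$ and any $w\in\Lambda$, the vector $(\widehat\varphi_v(\Lambda))_{v\in V}$ is supported on the tree $B(w,L\mathcal T)$.

On a finite tree of maximum degree $d$, every real vector $c$ satisfies

$$\sum_{uv}c_uc_v\le\sqrt{d-1}\sum_vc_v^2,$$

where the left sum is over edges. To see this, root the tree at a leaf and sum the inequality $2c_uc_v\le c_u^2/\sqrt{d-1}+\sqrt{d-1}\,c_v^2$ over all parents $u$ and their children $v$.

Applying this bound for each $\Lambda$, Parseval's identity gives

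$$\mathbb E_\sigma\sum_{uv\in E}\varphi_u\varphi_v=\sum_\Lambda\sum_{uv\in E}\widehat\varphi_u(\Lambda)\widehat\varphi_v(\Lambda)\le\sqrt{d-1}\,|V|.$$

The expected spatial reward per node and period is thus at most $\alpha\sqrt{d-1}/d=(1-\eta_d)\alpha/2$. Combining this with (14) and (15),

$$\frac{\mathbb E_\sigma[\mathcal R^*-\mathcal R(\mathrm{Alg})]}{|V|}\ \ge\ \frac{\mathcal T\eta_d\alpha}2-(\mathcal T-1)\frac{(H-\beta)_+^2}{2H}-\frac H2\ \ge\ \mathcal T\gamma-\frac H2. \tag{16}$$

For $\mathcal T\ge H/\gamma$, some deterministic $\sigma$ therefore gives a loss of at least $\gamma|V|\mathcal T/2$. This proves the first assertion, with $\epsilon_0=\gamma/3$ in the rescaled units.

Finally, suppose $\eta_d\alpha>1$. Choose $1<H<\eta_d\alpha$ and $\mathcal T=1$. With one period, the construction with random $\sigma$ is itself a single network satisfying Assumption 1. Its optimal value is the average of the optimal values for fixed $\sigma$. The argument above applies to every local decision rule, including one designed for this distribution. By the first inequality in (16), every such rule loses at least $(\eta_d\alpha-H)/2>0$ per node. ∎
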